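\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{\textbf{Problem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inN}[1]{\mathcal{N}_{#1}^{\mathrm{in}}}
\newcommand{\outN}[1]{\mathcal{N}_{#1}^{\mathrm{out}}}
\newcommand{\hop}{\mathcal{O}}
\newcommand{\urho}{\underline{\rho}}
\newcommand{\err}{\tilde{\vect{x}}}

\begin{document}

\title{A Maximum-Principle Proof of Prescribed Performance for the $k$-hop Observer under Directed Topologies with Dwell-Time Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
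\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Zaccherini, Liu, and Dimarogonas on the $k$-hop Prescribed Performance State Observer ($k$-hop PPSO) over directed switching graphs. The agents have bounded input terms and disturbances, and locally Lipschitz drifts with a uniform bound on their increments. The theorem keeps all estimation errors inside prescribed exponential funnels, provided that the observer starts inside its funnel, newly created estimates have bounded errors, and a feasibility and dwell-time condition holds. We derive it from one explicit vector of weights, given by a geometric sum in the hop distance. These weights bound the estimation errors in terms of the disagreements, and they also define a box that the normalized correction terms cannot leave between switches. No eigenvalue localization, $M$-matrix theory, determinant inequality, or quadratic Lyapunov function is needed. The observer, the constants, and the dwell-time threshold are the original ones, for both known and unknown sets of topologies.
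\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} agent in a multi-agent system (MAS) may need the state of another agent from which it receives no messages. That state must then be estimated through intermediate agents. If the estimate is fed to a controller, one wants a bound on its error that is chosen in advance and is valid at all times. Funnel control \cite{IRS} and prescribed performance control \cite{BR08} enforce such bounds with a correction term that becomes infinite at the boundary of the allowed region.

For networks, this approach has been applied to synchronization \cite{BR17,EHL,LTS} and to the estimation of states up to $k$ hops away on fixed undirected graphs \cite{ZLD25,ZLD26a}. Zaccherini, Liu, and Dimarogonas \cite{ZLD} recently extended the $k$-hop Prescribed Performance State Observer ($k$-hop PPSO) to directed switching graphs. Their main result \cite[Thm.~2]{ZLD} guarantees the prescribed error bounds under boundedness assumptions on the agents, conditions on the initialization of the estimates, and a feasibility and dwell-time condition.

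The difficulty is that the matrix $M_i$ taking estimation errors to local disagreements is not symmetric. The proof in \cite{ZLD}, the only one known to us, handles it in three separate stages. First, a decomposition into weakly connected components, Gershgorin's theorem, and a kernel argument locate the spectrum of $M_i$. Second, the determinant inequality of Hong and Pan \cite{HP} is optimized over all topologies to bound $\sigma_{\min}(M_i)$. Third, the diagonal stability theorem for $M$-matrices supplies a quadratic Lyapunov function, from which invariance of the funnel is deduced.

Here the three stages are replaced by one lemma. It exhibits a positive vector $v$ with $M_iv\ge\vect{1}$, and it is checked by summing a geometric series. The two proofs compare as follows.
\begin{itemize}
\item In place of the spectral analysis in \cite[Lemmas~1 and~2]{ZLD}, we use only the fact that every estimating agent has an in-neighbor one hop closer to the estimated agent.
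\item In place of the optimization in \cite[Prop.~1]{ZLD}, we read a topology-independent bound off the size of $v$. The binomial theorem shows that it covers the constant used in \cite{ZLD}.
\item In place of the Lyapunov analysis, we examine the first time at which the normalized correction terms reach the boundary of a box with sides proportional to $v$.
\end{itemize}

The observer, the funnel design, and the statements of both theorems below are due to \cite{ZLD}. So are the elementary comparison of funnels, the estimate across a switch, and the input-to-state stability step, which we prove again for completeness. Our tools are classical. Bounding an inverse by scaled diagonal dominance goes back to Varah and Varga \cite{Varah,Varga}, and our weights are a discrete form of the exponential barrier for elliptic equations \cite[proof of Thm.~3.7]{GT}. Invariant boxes and weighted maximum norms are standard for positive and monotone systems \cite{ATS,Rantzer,Coogan}.

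Related ideas also occur in work on networks with prescribed performance. The kernel argument of \cite{ZLD} is an unweighted maximum principle, and \cite{ZLD26a} bounds the errors through the entries of $M_i^{-1}$. The analogue of $M_i^{-1}\vect{1}$ serves in \cite{EHL} to weight a quadratic form. Lee, Trenn, and Shim \cite{LTS} prove funnel invariance without a Lyapunov function, by a repeated extraction of subsequences that uses the symmetry of the graph. Gkesoulis et al.\ \cite{GPKB} use a boundary argument on directed graphs, in a setting where held samples decouple the equations between broadcasts. Our contribution is the observation that one explicit $v$ settles both the static and the dynamic parts of \cite[Thm.~2]{ZLD} with no loss in the constants.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:dis} constructs the weights, and Section~\ref{sec:obs} proves the main theorem. Section~\ref{sec:ctrl} recovers its closed-loop consequence, and Section~\ref{sec:concl} concludes. Three short computations are placed in the Appendix.

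\section{Preliminaries and Problem Setting}\label{sec:prelim}

\textbf{Notation:} The Euclidean and maximum norms are $\norm{\cdot}$ and $\norm{\cdot}_\infty$, and an empty vector has norm zero. The $j$-th entry of $z$ is $z_j$ or $[z]_j$, and $\vect{1}$ is the vector of ones. Inequalities between vectors are entrywise. The extreme singular values of a matrix are $\sigma_{\min}$ and $\sigma_{\max}$.

Besides Gr\"onwall's inequality, we use the following textbook facts \cite[Ch.~I]{Hale}. Suppose the right-hand side of a differential equation is continuous on a relatively open set $\Omega\subseteq[t_0,\infty)\times\R^q$. Then a solution starts from each point of $\Omega$, and every solution extends to a maximal one. The graph of a maximal solution lies in no compact subset of $\Omega$. If the right-hand side is also locally Lipschitz in the state, the maximal solution is unique.

\subsection{Multi-agent systems}

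The agents $i\in\mathcal V:=\{1,\dots,N\}$ have states $x_i\in\R^{n_i}$, stacked in $\vect{x}$, and obey
\begin{equation}\label{eq:plant}
\dot x_i=f_i(x_i)+g_i(u_i(t))+w_i(\vect{x},t).
\end{equation}
Trajectories are locally absolutely continuous and satisfy \eqref{eq:plant} almost everywhere. There is nothing to estimate if $N\le2$, so we take $N\ge3$ and write
\[
p:=N-2 .
\]

\begin{assumption}\label{as:reg}
Each $f_i$ is locally Lipschitz, each $g_i$ is measurable and essentially locally bounded, and each $w_i$ is continuous and bounded.
\end{assumption}

\begin{assumption}\label{as:bdd}
The signals $g_i(u_i(t))$ are bounded. There are continuous functions $\ell_i:[0,\infty)\to[0,\infty)$ with $\norm{f_i(x)-f_i(x')}\le\ell_i(\norm{x-x'})$ for all $x,x'$.
\end{assumption}

\begin{remark}\label{rem:growth}
As noted in \cite{ZLD}, going from $0$ to $x$ in steps of length at most one gives $\norm{f_i(x)}\le\norm{f_i(0)}+(1+\norm{x})\max_{[0,1]}\ell_i$. By Gr\"onwall's inequality, $\vect{x}$ is bounded on bounded time intervals and cannot escape in finite time.
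\end{remark}

\subsection{Communication graph}

Let $\mathbb G$ be a set of loopless directed graphs on $\mathcal V$, where an edge $(l,j)$ means that $l$ sends to $j$. The active graph $\mathcal G_{\sigma(t)}\in\mathbb G$ is piecewise constant in the usual sense \cite{Liberzon}. Thus it is constant on intervals $[t_\tau,t_{\tau+1})$ that cover $[0,\infty)$, where $0=t_0<t_1<\cdots$ and the last interval, if there is one, is unbounded.

In a given graph, $\inN{i}$ and $\outN{i}$ are the in- and out-neighbors of $i$, and $D^{ij}$ is the directed distance from $i$ to $j$. The state $x_i$ is estimated by the agents in
\[
\hop_i:=\{j\ne i:\ 2\le D^{ij}\le k\}.
\]
If this set is nonempty, it omits $i$ and at least one out-neighbor of $i$. Hence $|\hop_i|\le p$. We write $\hop_i(t)$ when referring to the active graph. The set $\hop_i^\cup$ is the union of the sets $\hop_i$ over $\mathbb G$ if the designer knows $\mathbb G$, and is $\mathcal V\setminus\{i\}$ otherwise. Indices $i$ with $\hop_i^\cup=\emptyset$ need no observer and are ignored in its design.

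\begin{assumption}\label{as:info}
Agent $i$ knows the current sets $\inN{i}$, $\outN{i}$, and $\hop_i$. It can read the states and inputs of its in-neighbors and forward them to its out-neighbors.
\end{assumption}

Assumption~\ref{as:info} serves only to make the observer implementable.

\subsection{State estimates and their transitions}

Agent $j\in\hop_i$ keeps an estimate $\hat x_i^j$ of $x_i$, with error $\tilde x_i^j:=\hat x_i^j-x_i$. Stacking over $j\in\hop_i$ gives $\hat{\vect{x}}_i$ and $\err_i$. At a switch,
\begin{equation}\label{eq:jump}
\err_i(t_\tau)=\Xi_i^\tau\,\err_i(t_\tau^-)+\phi_i(t_\tau).
\end{equation}
The selection matrix $\Xi_i^\tau$ keeps the entries of the agents that stay in $\hop_i$, so $\norm{\Xi_i^\tau z}\le\norm{z}$ for all $z$. The vector $\phi_i(t_\tau)$ contains the initial errors of the agents that join.

Following \cite{ZLD}, we write all formulas for $n_i=1$. For $n_i>1$, the observer correction and the performance bounds are applied to each coordinate of the state. The proof of Theorem~\ref{thm:main} covers that case as well.

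\subsection{Problem formulation}

For $j\in\hop_i^\cup$, the prescribed error bound is
\[
\delta_i^j(t):=a_i^j\exp(-\lambda_i^jt)+b_i^j,\qquad a_i^j,\,b_i^j,\,\lambda_i^j>0 .
\]

\begin{problem}
Under the initialization and switching conditions of \cite{ZLD}, show that the $k$-hop PPSO is defined for all $t\ge0$ and that
\begin{equation}\label{eq:goal}
|\tilde x_i^j(t)|<\delta_i^j(t)\quad\text{for all }t\ge0,\ i\in\mathcal V,\ j\in\hop_i(t).
\end{equation}
\end{problem}

\section{Disagreement and a Maximum Principle}\label{sec:dis}

In this section, fix $i$ and a graph in $\mathbb G$ with $\hop_i\neq\emptyset$.

\subsection{Disagreement vector}

Agent $j\in\hop_i$ computes the disagreement
\[
\xi_i^j:=\sum_{l\in\inN{j}\cap\hop_i}(\hat x_i^j-\hat x_i^l)+|\inN{j}\cap\outN{i}|\,(\hat x_i^j-x_i).
\]
We extend every $z\in\R^{\hop_i}$ by $z_l:=0$ for $l\in\outN{i}$. The stacked disagreement is then $\vect{\xi}_i=M_i\err_i$, where
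\begin{equation}\label{eq:M}
[M_iz]_j:=\sum_{l\in\inN{j}\cap(\hop_i\cup\outN{i})}(z_j-z_l).
\end{equation}
This sum has at most $p$ terms, since $l\notin\{i,j\}$.

\subsection{Hop-distance weights}

Let $S_0:=0$ and $S_m:=1+p+\dots+p^{m-1}$ for $m\ge1$.

\begin{lemma}\label{lem:max}
There is a vector $v\in\R^{\hop_i}$ with entries in $[1,S_p]$ such that, for all $z\in\R^{\hop_i}$, $c\ge0$, and $j\in\hop_i$,
\begin{equation}\label{eq:max}
z\le cv\ \text{ and }\ z_j=cv_j\quad\Longrightarrow\quad[M_iz]_j\ge c .
\end{equation}
Moreover, $M_i$ is invertible and
\begin{equation}\label{eq:inv}
\norm{z}_\infty\le S_p\norm{M_iz}_\infty\quad\text{for all }z .
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $l\in\hop_i\cup\outN{i}$, put
\[
m_l:=N-1-D^{il},\qquad v_l:=S_p-S_{m_l}.
\]
On $\outN{i}$ we have $m_l=p$, so $v_l=0$, in agreement with our convention. On $\hop_i$ we have $0\le m_l<p$, so $1\le v_l\le S_p$.

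The terms of $[M_iv]_j$ in \eqref{eq:M} are $S_{m_l}-S_{m_j}$. One of them comes from the predecessor $l$ of $j$ on a shortest path from $i$. It has $m_l=m_j+1$ and equals $p^{m_j}$. There are at most $p-1$ other terms, each at least $-S_{m_j}$. Therefore
\[
[M_iv]_j\ge p^{m_j}-(p-1)S_{m_j}=1 .
\]
Under the hypothesis of \eqref{eq:max}, $z_j-z_l\ge c(v_j-v_l)$ for every $l$. Summing gives $[M_iz]_j\ge c[M_iv]_j\ge c$.

For arbitrary $z$, take $c:=\max_{l\in\hop_i}|z_l|/v_l$. Then \eqref{eq:max} applies to $z$ or to $-z$ at a maximizing index, so $\norm{M_iz}_\infty\ge c\ge\norm{z}_\infty/S_p$. This is \eqref{eq:inv}, which implies invertibility.
\end{IEEEproof}

\subsection{Worst-case bounds}

The design in \cite{ZLD} uses two constants. If $\mathbb G$ is known, they are
\[
\gamma_i:=\min\sigma_{\min}(M_i),\qquad \alpha_i:=\max\sigma_{\max}(M_i),
\]
taken over the graphs in $\mathbb G$ with $\hop_i\ne\emptyset$. If $\mathbb G$ is unknown, they are $\alpha_i:=2N-5$ and
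\[
\gamma_i:=\begin{cases}1,&N=3,\\[2pt]
\Bigl(\frac{N-3}{(N-2)(N^2-3N+1)}\Bigr)^{(N-3)/2},&N\ge4.\end{cases}
\]
In the second case we do not need to estimate singular values. The following bounds suffice.

\begin{proposition}\label{prop:const}
In both cases $\gamma_i>0$ and, for all $z\in\R^{\hop_i}$,
\begin{equation}\label{eq:const}
\norm{z}\le\frac{\sqrt p}{\gamma_i}\norm{M_iz}_\infty,\qquad \norm{M_iz}_\infty\le\alpha_i\norm{z}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:const}.
\end{IEEEproof}

\section{Prescribed Performance under Switching Topologies}\label{sec:obs}

We now recall the funnels, the dwell-time condition, and the observer of \cite{ZLD}, and prove that together they give \eqref{eq:goal}.

\subsection{Performance functions}\label{sec:funnel}

With minima and maxima over $j\in\hop_i^\cup$, set $\bar\lambda_i:=\max_j\lambda_i^j$ and
\begin{align*}
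\bar\delta_i(t)&:=\bigl(\min\nolimits_j a_i^j\bigr)\exp(-\bar\lambda_it)+\min\nolimits_j b_i^j,\\
\rho_i(t)&:=\gamma_i\,\bar\delta_i(t)/\sqrt p .
\end{align*}
For each $\tau$, choose $\lambda_{i,\tau}\ge\bar\lambda_i$ and $0<r_{i,\tau}\le\rho_i(\infty)$. The funnel used on $[t_\tau,t_{\tau+1})$ is
\[
\urho_{i,\tau}(t):=\bigl(\rho_i(t_\tau)-r_{i,\tau}\bigr)\exp\bigl(-\lambda_{i,\tau}(t-t_\tau)\bigr)+r_{i,\tau}.
\]
It restarts at $\urho_{i,\tau}(t_\tau)=\rho_i(t_\tau)$. In \cite{ZLD}, $\urho_{i,\tau}(t)$, $r_{i,\tau}$, and $\lambda_{i,\tau}$ are written $\urho_i(t,t_\tau)$, $\urho_{i,\tau}(\infty)$, and $\underline l_{i,\tau}$.

\begin{proposition}\label{prop:funnel}
For any graph in $\mathbb G$ and any $t\ge t_\tau$, the inequality
\begin{equation}\label{eq:funnel}
\norm{\vect{\xi}_i(t)}_\infty<\urho_{i,\tau}(t)
\end{equation}
implies $\norm{\err_i(t)}<\bar\delta_i(t)\le\delta_i^j(t)$ for all $j\in\hop_i$.
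\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:funnel}.
\end{IEEEproof}

\subsection{Preservation across a switch}

Let $\phi_i^{\max}\ge0$ and $\theta_i:=\sqrt p\,\alpha_i/\gamma_i$. For $\tau\ge1$, put
\[
\omega_{i,\tau}(t):=\rho_i(t)-\alpha_i\phi_i^{\max}-\theta_ir_{i,\tau-1}.
\]
Under the feasibility condition $\omega_{i,\tau}(\infty)>0$, the decreasing function $\omega_{i,\tau}$ is positive, and \cite[Lemma~4]{ZLD} defines
\begin{align*}
F_{i,\tau}(T)&:=\frac1{\lambda_{i,\tau-1}}\ln\frac{\theta_i\bigl(\rho_i(t_{\tau-1})-r_{i,\tau-1}\bigr)}{\omega_{i,\tau}(t_{\tau-1}+T)},\\
T_{i,\tau}^{\min}&:=\inf\{T\ge0:\ T'>F_{i,\tau}(T')\ \ \forall\,T'\ge T\}.
\end{align*}
The dwell-time condition, which thus presupposes feasibility, is
\begin{equation}\label{eq:dwell}
t_\tau-t_{\tau-1}>\max_iT_{i,\tau}^{\min}.
\end{equation}

\begin{lemma}\label{lem:switch}
Suppose that \eqref{eq:dwell} holds, $\norm{\phi_i(t_\tau)}\le\phi_i^{\max}$, and $\norm{\vect{\xi}_i(t_\tau^-)}_\infty\le\urho_{i,\tau-1}(t_\tau)$. Then $\norm{\vect{\xi}_i(t_\tau)}_\infty<\rho_i(t_\tau)$.
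\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:switch}.
\end{IEEEproof}

\subsection{The observer and the main theorem}

On $[t_\tau,t_{\tau+1})$, agent $j\in\hop_i$ runs the $k$-hop PPSO
\begin{equation}\label{eq:obs}
\dot{\hat x}_i^j=f_i(\hat x_i^j)-\frac1{\urho_{i,\tau}}\,\Psi\Bigl(\frac{\xi_i^j}{\urho_{i,\tau}}\Bigr),
\end{equation}
where
\[
\Psi(e):=\frac2{1-e^2}\ln\frac{1+e}{1-e}
\]
is a smooth, odd, strictly increasing bijection from $(-1,1)$ onto $\R$.

\begin{theorem}[{\cite[Thm.~2]{ZLD}}]\label{thm:main}
Let Assumptions~\ref{as:reg}--\ref{as:info} hold, and let the funnels be those of Section~\ref{sec:funnel}, with $\mathbb G$ known or unknown. Suppose that $\norm{\vect{\xi}_i(0)}_\infty<\rho_i(0)$ for all $i$. Suppose also that, at every switch, \eqref{eq:dwell} holds and $\norm{\phi_i(t_\tau)}\le\phi_i^{\max}$ for all $i$. Then, along every trajectory of \eqref{eq:plant}, the observer \eqref{eq:obs} with the transitions \eqref{eq:jump} has a unique solution on $[0,\infty)$, and this solution satisfies \eqref{eq:goal}.
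\end{theorem}

\begin{IEEEproof}
Fix $i$ and an index $\tau$ with $\norm{\vect{\xi}_i(t_\tau)}_\infty<\rho_i(t_\tau)$. Keep the graph $\mathcal G_{\sigma(t_\tau)}$ and the funnel $\urho:=\urho_{i,\tau}$ in force for all $t\ge t_\tau$. Steps 1 and 2 show that \eqref{eq:obs} then has a unique solution on $[t_\tau,\infty)$ and that it satisfies \eqref{eq:funnel}. We may assume $\hop_i\ne\emptyset$.

\emph{Step 1: the normalized equation.}
The right-hand side of \eqref{eq:obs} is continuous, and locally Lipschitz in $\hat{\vect{x}}_i$, on
\[
\Omega:=\bigl\{(t,\hat{\vect{x}}_i):t\ge t_\tau,\ \norm{M_i(\hat{\vect{x}}_i-x_i(t)\vect{1})}_\infty<\urho(t)\bigr\}.
\]
The initial point lies in $\Omega$, so there is a unique maximal solution in $\Omega$, defined on some $[t_\tau,t^*)$. On this interval, set
\begin{gather*}
e_j:=\xi_i^j/\urho,\qquad y_j:=\Psi(e_j),\\
d_j:=f_i(\hat x_i^j)-f_i(x_i)-g_i(u_i)-w_i .
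\end{gather*}
We have $\dot{\err}_i=d-y/\urho$ and $\urho\,e=M_i\err_i$. Hence $e$ is locally absolutely continuous and, almost everywhere,
\begin{equation}\label{eq:norm}
\urho^2\,\dot e=h-M_iy,\qquad h:=\urho\,(M_id-\dot{\urho}\,e).
\end{equation}
Proposition~\ref{prop:funnel} gives $\norm{\err_i}\le\bar\delta_i(0)$, so $d$ is bounded by Assumptions~\ref{as:reg} and~\ref{as:bdd}. The functions $\urho$, $\dot{\urho}$, and $e$ are bounded too. Thus $\norm{h}_\infty\le B$ on $[t_\tau,t^*)$ for some constant $B$.

\emph{Step 2: an invariant box.}
Take $v$ from Lemma~\ref{lem:max} and any $c>\max\{B,\norm{y(t_\tau)}_\infty\}$. We claim that
\begin{equation}\label{eq:box}
|y_j(t)|<cv_j\quad\text{for all }j\in\hop_i,\ t\in[t_\tau,t^*).
\end{equation}
This holds at $t_\tau$ because $v\ge\vect{1}$. Suppose it first fails at a time $s>t_\tau$, at the index $j$. After replacing $(e,y,h)$ by $(-e,-y,-h)$ if necessary, we have $y(s)\le cv$ and $y_j(s)=cv_j$. By \eqref{eq:max},
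\[
[M_iy(s)]_j\ge c>B .
\]
By continuity, $[M_iy]_j>B$ on some interval $[s',s]$ with $t_\tau\le s'<s$. There, \eqref{eq:norm} gives $\dot e_j<0$ almost everywhere. So $e_j(s')>e_j(s)$, and therefore $y_j(s')>cv_j$. This contradicts the choice of $s$ and proves \eqref{eq:box}.

It follows that $\norm{e}_\infty\le\Psi^{-1}(cS_p)<1$. If $t^*$ were finite, the graph of $\hat{\vect{x}}_i=x_i\vect{1}+\urho M_i^{-1}e$ would lie in a compact subset of $\Omega$. Hence $t^*=\infty$.

\emph{Step 3: induction over the switches.}
The inequality $\norm{\vect{\xi}_i(t_\tau)}_\infty<\rho_i(t_\tau)$ holds for $\tau=0$ by hypothesis. If it holds for $\tau$, the observer coincides on $[t_\tau,t_{\tau+1})$ with the solution just constructed, and so satisfies \eqref{eq:funnel}. If $t_{\tau+1}<\infty$, it also has a left limit there, with $\norm{\vect{\xi}_i(t_{\tau+1}^-)}_\infty<\urho_{i,\tau}(t_{\tau+1})$. Lemma~\ref{lem:switch} then gives the inequality for $\tau+1$. Thus \eqref{eq:funnel} holds on every switching interval, and Proposition~\ref{prop:funnel} yields \eqref{eq:goal}.

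Finally, if $n_i>1$, define $\Omega$ by imposing the funnel condition on every coordinate of the state. All coordinates of the error are bounded on $\Omega$, so $d$ is again bounded. Each coordinate satisfies its own copy of \eqref{eq:norm} and of \eqref{eq:jump}, with a jump term of norm at most $\phi_i^{\max}$. Hence \eqref{eq:box} and Lemma~\ref{lem:switch} hold for each coordinate, and the conclusion follows as before.
\end{IEEEproof}

\begin{remark}
The box is placed in the variable $y$ because $M_i$ acts linearly on $y$ in \eqref{eq:norm}. Equal weights would not suffice, since $[M_i\vect{1}]_j=0$ whenever $D^{ij}\ge3$. The formula for $\Psi$ plays no role: the proof works for any odd, increasing, locally Lipschitz bijection from $(-1,1)$ onto $\R$.
\end{remark}

\section{$k$-hop PPSO-Based Controller}\label{sec:ctrl}

Let agent $i$ have a feedback law $u_i=\psi_i([x_j]_{j\in\mathcal T_i})$, where the set $\mathcal T_i\ni i$ is fixed by the task. Suppose that $D^{ji}\le k$ for all $j\in\mathcal T_i$ in every graph of $\mathbb G$. Agent $i$ can then use $\hat x_j^i$ in place of $x_j$ for each $j\in\mathcal T_i\setminus(\inN{i}\cup\{i\})$.

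Let $\err_{\mathcal T}$ and $\vect{\delta}_{\mathcal T}$ be indexed by the pairs $(i,j)$ with $j\in\mathcal T_i$. Their entries are $\tilde x_j^i$ and $\delta_j^i$, respectively, when an estimate is used, and zero otherwise. The controlled agents then obey an equation $\dot{\vect{x}}=\Phi(\vect{x},\err_{\mathcal T},t)$. We write $\norm{\vect{x}}_{\mathcal A}$ for the distance to a nonempty closed target set $\mathcal A$.

\begin{definition}
The system $\Phi$ is uniformly set input-to-state stable (set-ISS) with respect to $\mathcal A$ if $\Phi$ is continuous and there are functions $\beta$ of class $\mathcal{KL}$ and $\chi$ of class $\mathcal K$ with the following property. For every initial time $s\ge0$ and every measurable, essentially bounded input $\err_{\mathcal T}$, all solutions exist for $t\ge s$ and satisfy
\[
\norm{\vect{x}(t)}_{\mathcal A}\le\beta(\norm{\vect{x}(s)}_{\mathcal A},t-s)+\chi\Bigl(\operatorname*{ess\,sup}_{[s,t]}\norm{\err_{\mathcal T}}\Bigr).
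\]
\end{definition}

\begin{theorem}[{\cite[Thm.~3]{ZLD}}]\label{thm:ctrl}
Let the hypotheses of Theorem~\ref{thm:main} hold in this closed loop, and let $\Phi$ be uniformly set-ISS with respect to $\mathcal A$. Suppose that $\norm{\vect{\delta}_{\mathcal T}(t)}\le\delta^U$ for all $t$ from some time $t_x$ on. Then closed-loop solutions exist, every maximal one is defined on $[0,\infty)$, and
\[
\limsup_{t\to\infty}\norm{\vect{x}(t)}_{\mathcal A}\le\chi(\delta^U).
\]
\end{theorem}

\begin{IEEEproof}
Between switches, the agents and observers together have a continuous right-hand side on the set where \eqref{eq:funnel} holds for all $i$. So local solutions exist. The derivation of \eqref{eq:box} is valid along any of them, and $\vect{x}$ is bounded on bounded intervals by Remark~\ref{rem:growth}. On bounded intervals each solution therefore stays in a compact subset of the domain. It thus extends to the next switch, or to all times if there is none, and Lemma~\ref{lem:switch} restarts it inside the next funnel. Hence it is global and satisfies \eqref{eq:goal}, which gives $\norm{\err_{\mathcal T}(t)}\le\delta^U$ for $t\ge t_x$. Apply the set-ISS estimate with $s=t_x$ and let $t\to\infty$.
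\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

Under the hypotheses of \cite{ZLD}, and with the same constants, the performance guarantee of the $k$-hop PPSO follows from the inequality $M_iv\ge\vect{1}$ for one explicit vector $v$. The resulting maximum principle is used twice. Applied to the estimation errors, it bounds them by the disagreements. Applied to the correction terms, it keeps the disagreements inside their funnel. The switches are then handled by the triangle inequality. We have not examined whether measuring the jumps in a norm weighted by $v$ would permit shorter dwell times.

\appendices

\section{Proof of Proposition~\ref{prop:const}}\label{app:const}

Suppose $\mathbb G$ is known. It is finite and each $M_i$ is invertible by Lemma~\ref{lem:max}, so $\gamma_i>0$. Both bounds follow from $\gamma_i\norm z\le\norm{M_iz}\le\alpha_i\norm z$ and $\norm{M_iz}_\infty\le\norm{M_iz}\le\sqrt p\,\norm{M_iz}_\infty$.

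Suppose $\mathbb G$ is unknown. Then
\[
S_p\le(p+1)^{p-1}=(N-1)^{N-3}\le1/\gamma_i .
\]
The first inequality is the binomial theorem. The second is an equality for $N=3$, and for $N\ge4$ it follows from
\[
(N-2)(N^2-3N+1)=(N-3)(N-1)^2+1 .
\]
Together with \eqref{eq:inv} and $\norm z\le\sqrt p\,\norm z_\infty$, this gives the first bound. The sum \eqref{eq:M} has at most $p$ terms, and at most $p-1$ of them have $l\in\hop_i$. So $\norm{M_iz}_\infty\le(2p-1)\norm z_\infty\le\alpha_i\norm z$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:funnel}}\label{app:funnel}

Let $q:=\exp(-\bar\lambda_i(t-t_\tau))\in(0,1]$. Since $\lambda_{i,\tau}\ge\bar\lambda_i$ and $r_{i,\tau}\le\rho_i(\infty)<\rho_i(t_\tau)$,
\begin{align*}
\urho_{i,\tau}(t)&\le q\rho_i(t_\tau)+(1-q)r_{i,\tau}\\
&\le q\rho_i(t_\tau)+(1-q)\rho_i(\infty)=\rho_i(t).
\end{align*}
By \eqref{eq:const} and \eqref{eq:funnel}, $\norm{\err_i(t)}<\sqrt p\,\rho_i(t)/\gamma_i=\bar\delta_i(t)$. The inequality $\bar\delta_i\le\delta_i^j$ holds term by term.\hfill$\blacksquare$

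\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}

Let $T:=t_\tau-t_{\tau-1}$. By \eqref{eq:dwell} and the definition of $T_{i,\tau}^{\min}$, we have $T>F_{i,\tau}(T)$. Exponentiating and rearranging turns this into
\[
\theta_i\,\urho_{i,\tau-1}(t_\tau)+\alpha_i\phi_i^{\max}<\rho_i(t_\tau).
\]
Now use the second bound in \eqref{eq:const} for the new graph, then \eqref{eq:jump}, and then the first bound in \eqref{eq:const} for the old graph:
\begin{align*}
\norm{\vect{\xi}_i(t_\tau)}_\infty&\le\alpha_i\bigl(\norm{\err_i(t_\tau^-)}+\phi_i^{\max}\bigr)\\
&\le\theta_i\,\urho_{i,\tau-1}(t_\tau)+\alpha_i\phi_i^{\max}<\rho_i(t_\tau).
\end{align*}
These inequalities remain true if $\hop_i$ is empty before or after the switch.\hfill$\blacksquare$

\end{document}
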